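\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rbtd}{\rho_{\mathrm{BTD}}}

\title{The Cost of a Common Core in Low Separation Rank Tensor GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Low Separation Rank (LSR) model of Taki, Sarwate and Bajwa writes the coefficient tensor of a Generalized Linear Model as a sum of Tucker tensors with orthonormal factors and one common core. They proved a minimax lower bound and left open whether their algorithm, LSRTR, attains it. This work shows that, in the worst case, no polynomial-time algorithm that writes out an LSR factorisation attains it. No complexity assumption is needed. We construct a unit-norm LSR tensor with five terms of rank $(r,r,r,6)$ such that every LSR approximation with squared error $1/r$ has a core of norm at least $\exp(2^{r^{1/30}})$. The cause is the sharing of the core: with separate cores, norm $O(\epsilon^{-2})$ suffices for error $\epsilon$, down to exponentially small $\epsilon$. A general upper bound shows that doubly exponential growth is the worst possible. We also show that third-order tensors with two terms can already require an exponentially large core, and hence exponentially many iterations of LSRTR.
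\end{abstract}

\section{Introduction}

A Generalized Linear Model (GLM) relates a response to its covariates through one linear predictor. When the covariates form a tensor, so do the coefficients, and there are usually too many of them to estimate without further structure. Taki, Sarwate and Bajwa~\cite{TSB} proposed the Low Separation Rank (LSR) structure, in which the coefficient tensor is a sum of a few Tucker tensors with orthonormal factor matrices and a \emph{common} core. The common core is what distinguishes LSR from the Block Term Decomposition (BTD)~\cite{DL}, where each term has its own.

The main theorem of~\cite{TSB} bounds the minimax risk from below by a quantity of order $p/n$, for $p$ parameters and $n$ samples. That paper also gives a block coordinate descent algorithm, LSRTR, and suggests on numerical evidence that algorithms of this kind can meet the bound. It leaves a proof for future work.

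We show that there is an obstruction, and that it lies in the model itself. The parameter space of~\cite{TSB} bounds the norm of the coefficient tensor, but not the norm of its core. For one term the two norms agree. Several terms can cancel, and a common core must then arrange the cancellations in all the terms at once. We ask how large this can force the core to be, even when only a rough approximation is wanted.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, is a doubly exponential separation between common and separate cores, with the same number of terms and the same ranks. It holds at inverse-polynomial accuracy, which is the accuracy that polynomially many samples provide. Consequently, an estimator that returns an LSR factorisation and has risk $O(p/n)$ must sometimes return a core of exponential bit length (Corollary~\ref{cor:bits}).

Theorem~\ref{thm:two} treats third-order tensors with two terms, a setting used in the experiments of~\cite{TSB}. There an explicit example needs an exponentially large core. Both theorems give iteration lower bounds for LSRTR that do not depend on how the factor matrices are initialised or updated (Corollary~\ref{cor:iter}). Finally, Theorem~\ref{thm:upper} shows that a doubly exponential core always suffices, and that for matrices the core need not grow at all.

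\subsection{Relation to Prior Work}

It is well known that the terms of a tensor decomposition can diverge as the error tends to zero. See de Silva and Lim~\cite{dSL} for the CP decomposition, Goulart and Comon~\cite{GC} for BTD, and Zhou, Wong and He~\cite{ZWH} for CP regression. The standard examples are finite differences, whose terms grow like a fixed power of $1/\epsilon$. We use first and second differences as building blocks. For CP decompositions, Lehmkuhl and Lickteig~\cite{LL} bound the order of a degeneration from above by an exponential, and Ganesh, Koiran and Oliveira~\cite{GKO} give polynomial upper bounds in special cases. For the LSR model, Liang and Li~\cite{LiLi} recently proposed a variant of LSRTR that is faster in experiments. We know of no earlier lower bound on the norm of a common core.

The closest result is due to Franks and Reichenbach~\cite{FR}. They show that approximate solutions of tensor scaling problems in dimension $N$ can require doubly exponential condition numbers, at accuracy $\exp(-CN^2\log N)$. Their work also draws on an array of Kravtsov~\cite{Kr} with uniform marginals and one exponentially small entry. The unprimed part of our set $\Omega^+$ in Lemma~\ref{lem:weights}, with its weights, is that array with the small entry removed, as in~\cite{FR}.

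Two further steps are needed here. Lemma~\ref{lem:expose} shows that \emph{every} five-term LSR approximation of our tensor solves a scaling problem; its proof removes terms by projection, in the spirit of the substitution method for tensor rank. Lemma~\ref{lem:scale} then proves a doubly exponential bound for that scaling problem at inverse-polynomial accuracy.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} defines the quantity we bound. Section~\ref{sec:bounds} states the results, discusses their tightness and derives Theorem~\ref{thm:main} from five lemmas. Section~\ref{sec:conc} concludes. The appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

We write $[K]=\{1,\dots,K\}$, $\fn{\cdot}$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. A \emph{contraction} is a matrix of operator norm at most one. All projectors are orthogonal. The mode-$k$ product is $\times_k$, and $Y\times(X_1,\dots,X_j)$ means $Y\times_1X_1\cdots\times_jX_j$, with any further modes left alone. For a third-order tensor $Y$ and a vector $f$, the outer product $Y\circ f$ has order four. The letters $c,C$ denote positive absolute constants that may change from line to line.

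\begin{definition}[LSR and BTD~\cite{TSB,DL}]
Fix dimensions $(m_1,\dots,m_K)$, a rank $(r_1,\dots,r_K)$ and a number of terms $S$. A BTD is a sum
\begin{equation}\label{eq:lsr}
\sum_{s\in[S]}G_s\times(B_{1,s},\dots,B_{K,s}),
\end{equation}
where $G_s\in\R^{r_1\times\dots\times r_K}$ and each $B_{k,s}\in\R^{m_k\times r_k}$ has orthonormal columns. It is an LSR factorisation with core $G$ if $G_1=\dots=G_S=G$. The set of tensors with an LSR factorisation is $\cP$, and $p=\prod_kr_k+S\sum_km_kr_k$.
\end{definition}

Thus ``rank'' refers to the size of the core, as in the definition of the LSR decomposition in~\cite{TSB}.

\section{Problem Statement}\label{sec:problem}

We observe $n$ independent pairs $(\cX_i,y_i)$. Given the covariate tensor $\cX_i$, the response $y_i$ follows an exponential family with natural parameter $\ip{B}{\cX_i}$. As in~\cite{TSB}, the unknown $B$ ranges over $\{B\in\cP:\fn{B}<d\}$ and the loss is $\fn{\widehat B-B}^2$. We take $d>1$; other radii follow by rescaling. An estimator is \emph{proper} if it returns an LSR factorisation with the prescribed rank and number of terms, as LSRTR does.

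For a tensor $B$ and an accuracy $\epsilon$, define
\[
\rho(B,\epsilon)=\inf\bigl\{\fn{G}:\text{ some }\widehat B\text{ with }\fn{\widehat B-B}\le\epsilon\text{ has an LSR factorisation with core }G\bigr\}.
\]
Define $\rbtd(B,\epsilon)$ in the same way, using all sums~\eqref{eq:lsr} and $\max_s\fn{G_s}$. Then $\rbtd\le\rho$. A proper estimate whose core has norm below $\rho(B,\epsilon)$ has error above $\epsilon$, whatever the data. Our goal is to bound $\rho(B,\epsilon)$ for unit-norm $B\in\cP$.

\section{Lower Bounds for Proper Estimation in LSR Tensor GLMs}\label{sec:bounds}

\begin{theorem}\label{thm:main}
The following holds for infinitely many $r$. Take $K=4$, $S=5$, rank $(r,r,r,6)$, and any dimensions $m_1,m_2,m_3\ge3r$ and $m_4\ge26$. There is $B\in\cP$ with $\fn{B}=1$ such that
\[
\rho(B,r^{-1/2})\ge\exp\bigl(2^{r^{1/30}}\bigr),
\qquad\text{while}\qquad
\rbtd(B,\epsilon)\le C\epsilon^{-2}\quad\text{for all }\epsilon\in[e^{-r},1].
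\]
\end{theorem}

The theorem extends to every $K>4$ by appending modes of rank one, since these can be merged into the fourth mode. For fewer modes and terms we have a singly exponential bound, which holds even with separate cores.

\begin{theorem}\label{thm:two}
Let $r$ be sufficiently large. Take $K=3$, $S=2$, rank $(r,r,r^2+2)$, and any dimensions $m_1,m_2\ge2r$ and $m_3\ge r^2+2$. There is $B\in\cP$ with $\fn{B}=1$ and $\rho(B,r^{-4})\ge\rbtd(B,r^{-4})\ge r^r$.
\end{theorem}

\begin{corollary}\label{cor:bits}
Let $B$ be the tensor of Theorem~\ref{thm:main}. Suppose that a proper estimator writes the entries of its core as binary expansions, or as ratios of binary integers, using at most $2^{r^{1/30}}$ bits in all. Then $\fn{\widehat B-B}^2>1/r$ on every sample. This holds for every GLM, every covariate distribution and every $n$.
\end{corollary}

\begin{proof}
A core written with $b$ bits has norm at most $2^b<e^b$.
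\end{proof}

To compare this with the minimax bound, take dimensions $(3r,3r,3r,26)$, so that $p=\Theta(r^3)$. Consider linear regression with standard Gaussian covariates and noise. For $n\ge Cr^3$, unstructured least squares has risk $O(p/n)$. Moving to an almost nearest point of $\cP$ gives a proper estimator with risk $O(p/n)$ as well. Now let $n=r^A$ for any fixed $A>4$. For large $r$, every polynomial-time proper estimator with output as in Corollary~\ref{cor:bits} has worst-case risk above $1/r$. It therefore misses the rate $p/n$ by a factor of order at least $r^{A-4}$.

\begin{corollary}\label{cor:iter}
Run LSRTR for logistic regression with step size $\alpha$ and initial core $G^{(0)}$, using any rule to choose the orthonormal factors. Its error exceeds $\epsilon$ at every iteration
\[
t<\frac{\rho(B,\epsilon)-\fn{G^{(0)}}}{\alpha S\sum_i\fn{\cX_i}}.
\]
The same holds for linear regression with $|y_i|\fn{\cX_i}$ in place of $\fn{\cX_i}$, provided that $\alpha S^2\|\sum_ix_ix_i^T\|\le2$, where $x_i=\mathrm{vec}(\cX_i)$.
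\end{corollary}

\begin{proof}
For fixed factors, let $\mathcal L$ be the linear map from the vectorised core $g$ to the vectorised tensor. Then $\|\mathcal L\|\le S$. A gradient descent step adds $\alpha\sum_i(y_i-\widehat\mu_i)\mathcal L^Tx_i$ to $g$, where $\widehat\mu_i$ is the fitted mean. In logistic regression $|y_i-\widehat\mu_i|\le1$. In linear regression the step is
\[
g\mapsto\Bigl(I-\alpha\mathcal L^T\sum_ix_ix_i^T\mathcal L\Bigr)g+\alpha\sum_iy_i\mathcal L^Tx_i,
\]
and the matrix in parentheses is a contraction. In both cases one step increases $\|g\|$ by at most the stated denominator.
\end{proof}

When the step size, the initial core and the data have polynomial size, Theorems~\ref{thm:main} and~\ref{thm:two} thus force doubly exponentially and exponentially many iterations, respectively.

\subsection{Tightness of Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:upper}
Let $B\in\cP$ have unit norm and let $0<\epsilon\le1$. Then $\rho(B,\epsilon)\le(2/\epsilon)^{(2K)^{Cp}}$. If $S=1$, or if $K=2$ and $m_k\ge Sr_k$ for both $k$, then $\rho(B,0)\le1$.
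\end{theorem}

In the smallest dimensions allowed by Theorem~\ref{thm:main}, the worst-case value of $\log\log\rho(B,r^{-1/2})$ therefore lies between $cr^{1/30}$ and $Cr^3$. Only the power of $r$ can be improved, and we have not tried to optimise it. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Setting} & \textbf{Common core} & \textbf{Separate cores, same tensor}\\
\midrule
$S=1$, or $K=2$ with $m_k\ge Sr_k$ & at most $1$ & at most $1$\\
$K=3$, $S=2$ (Theorem~\ref{thm:two}) & at least $r^r$ & at least $r^r$\\
$K=4$, $S=5$ (Theorem~\ref{thm:main}) & at least $\exp(2^{r^{1/30}})$ & $O(r)$\\
\bottomrule
\end{tabular}
\caption{Core norm needed to approximate a unit-norm LSR tensor, at the accuracy stated in each theorem.}\label{tab}
\end{table}

\subsection{Roadmap for Proof of Theorem~\ref{thm:main}}

The five terms form two groups. Three of them nearly cancel as a second difference, and what remains is the core scaled in modes $1$ and $2$. The other two nearly cancel as a first difference, and what remains is the core scaled in mode $3$. Call these remainders $Z$ and $Z'$.

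With separate cores, $Z$ and $Z'$ can be chosen independently. With a common core they must be two scalings of one tensor. We give them disjoint supports, chosen so that scalings which separate the supports exist but must have exponentially large logarithms.

An approximation need not follow this design, and its scalings need not be diagonal. To handle the first difficulty we add random slices that force any five-term approximation to reveal two scalings of its core. To handle the second we replace each entry of the pattern by a large random block. An arbitrary scaling then acts on the pattern much as a diagonal one does.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $q$ be a sufficiently large integer, and set
\[
N=2q,\qquad M=N^{28},\qquad r=3NM,\qquad\delta=N^{-12}.
\]
Let $\cI=\{0,\dots,q-1\}\cup\{0',\dots,(q-1)'\}$, so that $|\cI|=N$. Define two subsets of $\cI^3$:
\begin{align*}
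\Omega^+&=\{(i,i,i),\,(i-1,i,0),\,(i-1,0,i):1\le i<q\}\cup\{(i',i',i'):0\le i<q\},\\
\Omega^-&=\{(i',i,i),\,(i,i',(i-1)'):0\le i<q\},
\end{align*}
where $(-1)'$ means $(q-1)'$. Each has at most $2N$ elements, and every index occurs in every position of some triple of $\Omega^+$. For functions $h_1,h_2,h_3:\cI\to\R$ and $\omega\in\cI^3$, write $h(\omega)=\sum_kh_k(\omega_k)$ and $\Sigma(h)=\sum_{k,i}h_k(i)$.

\begin{lemma}\label{lem:weights}
(a) There is $\eta=(\eta_1,\eta_2,\eta_3)$ with $\eta(\omega)=1$ on $\Omega^+$ and $\eta(\omega)=-1$ on $\Omega^-$.

(b) Suppose that $h(\omega)\ge1$ on $\Omega^+$, that $h'(\omega)\le-1$ on $\Omega^-$, and that $\Sigma(h)\le\Sigma(h')$. Then $h_k(i)\le-q2^{q-1}$ for some $k$ and $i$.
\end{lemma}

Identify $\R^r$ with $\R^{\cI}\otimes\R^3\otimes\R^M$. Let $u\in\R^{3\times3\times3}$ be the diagonal tensor with diagonal entries $1/\sqrt3$. For $\omega\in\cI^3$, let $1_\omega$ be the corresponding standard basis tensor. Take independent Gaussian tensors $R_\omega\in\R^{M\times M\times M}$ with $\mathcal N(0,M^{-3})$ entries and $\Gamma_1,\dots,\Gamma_5\in\R^{r\times r\times r}$ with $\mathcal N(0,r^{-3})$ entries. Using the Kronecker product of tensors, put
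\[
Z=\sum_{\omega\in\Omega^+}1_\omega\otimes u\otimes R_\omega,\qquad
Z'=\sum_{\omega\in\Omega^-}1_\omega\otimes u\otimes R_\omega .
\]
For $X\in\R^{r\times r}$ and $i\in\cI$, the $i$th diagonal block of $X$ is a $3\times3$ array of $M\times M$ matrices. Let $X[i]$ be the $3\times3$ matrix of their traces divided by $M$. This operation preserves the positive semidefinite order, maps $I_r$ to $I_3$, and satisfies $\sum_i\tr X[i]=\tr X/M$.

\begin{lemma}\label{lem:random}
With positive probability, the following hold for all triples $X=(X_1,X_2,X_3)$ of $r\times r$ contractions and all $j,j'\in[5]$:
\begin{align}
\Bigl|\ip{\Gamma_{j'}}{\Gamma_j\times X}-\mathbf 1_{j=j'}\prod_k\frac{\tr X_k}{r}\Bigr|&\le\delta,\label{eq:P1}\\
\Bigl|\ip{Z}{Z\times X}-\sum_{\omega\in\Omega^+}\ip{u}{u\times(X_1[\omega_1],X_2[\omega_2],X_3[\omega_3])}\Bigr|&\le\delta,\label{eq:P2}\\
|\ip{Z'}{Z\times X}|&\le\delta,\label{eq:P3}
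\end{align}
and \eqref{eq:P2} also holds with $(Z',\Omega^-)$ in place of $(Z,\Omega^+)$.
\end{lemma}

Fix such tensors. Split $\R^{3r}$ into three coordinate subspaces of dimension $r$, with inclusions $J_a,J_b,J_c\in\R^{3r\times r}$ and projectors $P_a,P_b,P_c$. Let $\sigma$ be the cyclic shift of $\R^3$. Let $Q_k$ be the $3\times3$ diagonal matrix with $1$ in position $k$ and $-1$ elsewhere, so that $Q_1Q_2Q_3=I$. Matrices of size $3\times3$ act on $\R^r$ through its middle factor. For $k\in[3]$ set
\[
O_{k,s}=J_a\sigma^s\quad(s\le3),\qquad O_{k,4}=J_b,\qquad O_{k,5}=\pm J_bQ_k,
\]
with the minus sign only for $k=3$. Name the standard basis of $\R^{26}$ as $f_0$ and $f_{j,s}$, $j,s\in[5]$. The hard tensor is
\begin{equation}\label{eq:T}
T=\bigl(Z\times(J_c,J_c,J_a)+Z'\times(J_b,J_b,J_c)\bigr)\circ f_0
+\sum_{j,s\in[5]}\bigl(\Gamma_j\times(O_{1,s},O_{2,s},O_{3,s})\bigr)\circ f_{j,s},
\end{equation}
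padded with zeros if the dimensions are larger. Its $27$ summands are orthogonal, so Lemma~\ref{lem:random} gives $1\le\fn{T}^2\le4N$.

\begin{lemma}\label{lem:member}
The tensor $T$ is a limit of tensors in $\cP$. Moreover, $\rbtd(T,\epsilon)\le C\epsilon^{-2}\fn{T}$ for $0<\epsilon\le1$.
\end{lemma}

\begin{lemma}\label{lem:expose}
Suppose that $\widehat T$ has an LSR factorisation with core $G$ and that $\fn{\widehat T-T}\le2\delta$. Then there are $r\times r$ contractions $A_k,A_k'$ and vectors $y,y'\in\R^6$ with norms in $[\frac12,1]$ such that
\begin{equation}\label{eq:expose}
\fn{G\times(A_1,A_2,A_3)-Z\circ y}\le CN^{-4},\qquad
\fn{G\times(A_1',A_2',A_3')-Z'\circ y'}\le CN^{-4}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:scale}
If $G$ satisfies the conclusion of Lemma~\ref{lem:expose}, then $\fn{G}\ge cN^{-1/2}\exp(q2^{q-1})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
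By Lemma~\ref{lem:member}, choose $T'\in\cP$ with $\fn{T'-T}\le e^{-r}/4\le\delta$, and set $B=T'/\fn{T'}$. Then $\frac12\le\fn{T'}\le3\sqrt N$. The bound on $\rbtd(B,\epsilon)$ follows from Lemma~\ref{lem:member} at accuracy $\epsilon/4$.

Now let $\widehat B\in\cP$ satisfy $\fn{\widehat B-B}\le r^{-1/2}$. The tensor $\widehat T=\fn{T'}\widehat B$ is within $3\sqrt{N/r}+\delta\le2\delta$ of $T$. By Lemmas~\ref{lem:expose} and~\ref{lem:scale}, every core of $\widehat B$ has norm at least $cN^{-1}\exp(q2^{q-1})\ge\exp(2^q)$. Finally, $r=3(2q)^{29}\le q^{30}$ for large $q$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Sharing the core saves parameters, but it can raise the norm of the core from polynomial to doubly exponential. As a result, the rate $p/n$ cannot be reached uniformly over the parameter space of~\cite{TSB} by LSRTR in polynomially many iterations, or by any polynomial-time algorithm that writes out an LSR factorisation.

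These are worst-case statements about proper estimators. They do not apply when the true core is assumed to be of moderate size, or when the estimator may use more terms or a larger rank. A guarantee for LSRTR will need some such additional assumption or freedom. The best power of $r$ in Theorem~\ref{thm:main} remains open, as do the least $K$ and $S$ for which sharing alone has a doubly exponential cost.

\appendix
\section{Supporting Results}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
(a) Put $b_0=0$ and $b_i=2q2^i$ for $i\ge1$. Substitution verifies the claim for
\begin{align*}
\eta_1(i)&=1-4q2^i,&\eta_2(i)&=b_i,&\eta_3(i)&=b_i,\\
\eta_1(i')&=-1-2b_i,&\eta_2(i')&=2+2b_i-4i,&\eta_3(i')&=4i.
\end{align*}

(b) Every index occurs exactly once in each position of $\Omega^-$, so $\Sigma(h')\le-2q$. On $\Omega^+$, give weight $1-2^{-i}$ to $(i,i,i)$, weight $2^{-i}$ to each of $(i-1,i,0)$ and $(i-1,0,i)$, and weight $1$ to $(i',i',i')$. Give weight $2^{1-q}$ to the extra triple $\omega^*=(q-1,0,0)$. Every index then has total weight $1$ in each position. Hence
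\[
-2q\ge\Sigma(h)\ge(2q-2^{1-q})+2^{1-q}h(\omega^*).
\]
Thus $h(\omega^*)\le-3q2^{q-1}$, and one of its three summands is at most $-q2^{q-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
For a standard Gaussian vector $z$, the Hanson--Wright inequality~\cite{RV} states that
\[
\Pr(|z^TAz-\tr A|>t)\le2\exp\bigl(-c\min(t^2/\fn{A}^2,\;t/\|A\|)\bigr).
\]
The seven tensors $Z,Z',\Gamma_1,\dots,\Gamma_5$ are independent centred Gaussians. Each covariance has operator norm at most $M^{-3}$ and trace at most $2N$. For fixed $X$, each random inner product in the lemma is therefore a quadratic form with $\|A\|\le M^{-3}$ and $\fn{A}^2\le2NM^{-3}$. The quantity subtracted from it is its mean. So a deviation above $\delta/2$ has probability at most $2\exp(-c\delta^2M^3/N)=2\exp(-cN^3M^2)$.

The contractions have a $\frac16$-net in operator norm of size at most $13^{r^2}$. Each deviation is trilinear in $X$, so its supremum is at most twice its maximum over triples from the net. There are at most $\exp(CN^2M^2)$ such triples, and a union bound finishes the proof.
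\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:member}]
Let $D_1,D_2,D_3$ be diagonal matrices with entries in $(0,1]$ that act on the factor $\R^{\cI}$ of $\R^r$. Put
\[
V=\diag(0,1,-1),\quad W=\diag(-1,\tfrac12,\tfrac12),\quad L_k=(I+D_k^2V^2)^{1/2},\quad\Theta=\tfrac12D_3W^{-1}.
\]
For $k\in\{1,2\}$ and $s\le3$, define
\begin{align*}
B_{k,s}&=(J_a\sigma^s+J_c\sigma^sD_kV)L_k^{-1},&B_{3,s}&=J_a\sigma^s,\\
B_{k,4}&=J_b,&B_{3,4}&=J_b(I-\Theta^2)^{1/2}+J_c\Theta,\\
B_{k,5}&=J_bQ_k,&B_{3,5}&=\bigl(-J_b(I-\Theta^2)^{1/2}+J_c\Theta\bigr)Q_3.
\end{align*}
For $s\in[5]$, let $B_{4,s}$ have columns $f_0,f_{1,s},\dots,f_{5,s}$. All these matrices have orthonormal columns, and $\|B_{k,s}-O_{k,s}\|\le C\max_l\|D_l\|$ for $k\le3$. We use cores whose six mode-$4$ slices are $G_0,\Gamma_1,\dots,\Gamma_5$. Whatever $G_0$ is, the slices $f_{j,s}$ of the resulting sum are within $C\max_l\|D_l\|$ of those of $T$.

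It remains to compute the slice $f_0$. Let $Y$ be any linear combination of the tensors $1_\omega\otimes u\otimes R_\omega$. Since $u$ is diagonal,
\[
\sum_{s\le3}Y\times(\sigma^sV^{\mu},\sigma^sV^{\nu},\sigma^sW)=\tr(WV^{\mu+\nu})\,Y\qquad(\mu,\nu\in\{0,1\}).
\]
The trace is $1$ if $\mu=\nu=1$ and $0$ otherwise. So for $G_0=Y\times(L_1,L_2,W)$, the first three terms contribute
\begin{equation}\label{eq:first}
Y\times(J_cD_1,J_cD_2,J_a).
\end{equation}
Any $G_0$ obtained from such a $Y$ by diagonal scalings is fixed by $(Q_1,Q_2,Q_3)$. So the last two terms contribute
\begin{equation}\label{eq:second}
G_0\times(J_b,J_b,J_cD_3W^{-1}).
\end{equation}

\emph{Common core.} Take $\eta$ from Lemma~\ref{lem:weights}, fix $\lambda>\max_{k,i}|\eta_k(i)|$, and let $\gamma>1$. Set
\[
D_1(i)=\gamma^{\eta_1(i)-\lambda},\qquad D_2(i)=\gamma^{\eta_2(i)-\lambda},\qquad D_3(i)=\gamma^{-\eta_3(i)-2\lambda}.
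\]
Then $D_1(\omega_1)D_2(\omega_2)/D_3(\omega_3)=\gamma^{\pm1}$ on $\Omega^\pm$. Take $Y=Z\times(D_1^{-1},D_2^{-1},I)+Z'\times_3D_3^{-1}$, and use $G_0=Y\times(L_1,L_2,W)$ in all five terms. By \eqref{eq:first} and \eqref{eq:second}, the slice $f_0$ equals
\[
(Z+\gamma^{-1}Z')\times(J_c,J_c,J_a)+(Z'+\gamma^{-1}Z)\times(J_bL_1,J_bL_2,J_c).
\]
As $\gamma\to\infty$ we have $D_k\to0$ and $L_k\to I$, so this LSR tensor converges to $T$.

\emph{Separate cores.} Take every $D_k=\epsilon I$. Use $G_0=\epsilon^{-2}Z\times(L_1,L_2,W)$ in the first three terms and $G_0=\epsilon^{-1}Z'\times_3W$ in the last two. The slice $f_0$ is then exact, the total error is at most $C\epsilon$, and each core has norm at most $C\epsilon^{-2}\fn{T}$. Rescaling $\epsilon$ by a constant gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expose}]
In this proof $B_{k,s}$ are the factors of $\widehat T$. Project the first three modes onto the first $3r$ coordinates. This does not increase the error, and the factors in these modes remain contractions. For $k\le3$, let $U_{k,s}\subset\R^{3r}$ be an $r$-dimensional subspace containing the range of $B_{k,s}$. Write $\Pi(U)$ for the projector onto $U^\perp$. Applying $\Pi(U)$ in mode $k$ annihilates term $s$ whenever $U_{k,s}\subset U$.

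We first record two estimates. For a positive semidefinite contraction $X$, \eqref{eq:P2} gives $\ip{Z}{Z\times_kX}\le2N^2\tr X/r+\delta$. The same bound holds for $Z'$ and, by \eqref{eq:P1}, for each $\Gamma_j$. Applying this to the summands of \eqref{eq:T} shows that, for projectors $P,P'$ and $k\le3$,
\begin{equation}\label{eq:replace}
\fn{T\times_k(P-P')}^2\le C\bigl(N^2\fn{P-P'}^2/r+\delta\bigr).
\end{equation}

For the second estimate, let $\cF_a$ and $\cF_b$ be the spans of the $f_{j,s}$ with $s\le3$ and $s\ge4$. They have dimensions $15$ and $10$. For a unit vector $\xi=\xi_a+\xi_b\in\cF_a\oplus\cF_b$, write $T_\xi=T\times_4\xi^T$. For a projector $P$, put $\pi_a(P)=\tr(PP_a)/r$ and $\pi_b(P)=\tr(PP_b)/r$. We claim that
\begin{equation}\label{eq:probe}
\fn{T_\xi\times_kP}^2\ge\tfrac12\bigl(\|\xi_a\|^2\pi_a(P)+\|\xi_b\|^2\pi_b(P)\bigr)-25\delta.
\end{equation}
By \eqref{eq:P1}, the left side is within $25\delta$ of
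\[
\sum_{j,s,s'}\xi_{j,s}\xi_{j,s'}\,\frac{\tr(O_{k,s'}^TPO_{k,s})}{r}\prod_{l\in[3]\setminus\{k\}}\frac{\tr(O_{l,s'}^TO_{l,s})}{r}.
\]
The terms with $s=s'$ sum to $\|\xi_a\|^2\pi_a(P)+\|\xi_b\|^2\pi_b(P)$. For $s\ne s'$ the last product vanishes unless $\{s,s'\}=\{4,5\}$, when it is $\pm\frac19$. By Cauchy--Schwarz these terms total at most $\frac19\|\xi_b\|^2\pi_b(P)$ in absolute value. This proves \eqref{eq:probe}.

\emph{Step 1: each term lies near one of two subspaces.} Fix $s$. The ranges of the other four matrices $B_{4,s'}$ span at most $24$ dimensions, so some unit $\xi\in\cF_a\oplus\cF_b$ is orthogonal to them. Then $\widehat T_\xi\times_k\Pi(U_{k,s})=0$, and hence $\fn{T_\xi\times_k\Pi(U_{k,s})}\le2\delta$, for each $k\le3$. Choose $x\in\{a,b\}$ with $\|\xi_x\|^2\ge\frac12$. By \eqref{eq:probe},
\begin{equation}\label{eq:type}
\fn{\Pi(U_{k,s})-(I-P_x)}^2/r=2\pi_x(\Pi(U_{k,s}))\le C\delta\qquad(k\le3).
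\end{equation}
We say that term $s$ has type $x$.

\emph{Step 2: at least three terms have type $a$.} Otherwise three terms $s_1,s_2,s_3$ have type $b$. Since $15>12$, some unit $\xi\in\cF_a$ is orthogonal to the mode-$4$ ranges of the other two. Applying $\Pi(U_{k,s_k})$ in mode $k$, for all $k\le3$, then annihilates $\widehat T_\xi$. On the other hand, $I-P_b$ fixes $T_\xi$ in every mode. Replacing the three projectors one at a time, by \eqref{eq:replace} and \eqref{eq:type}, gives $\fn{T_\xi}^2\le CN^2\delta$. This contradicts \eqref{eq:probe} with $P=I$. Renumber the terms of $\widehat T$ so that terms $1,2,3$ have type $a$.

\emph{Step 3: the remaining two terms.} For $k\le3$ and $s\in\{4,5\}$, let $\Pi_{k,s}=\Pi(U_{k,k}+U_{k,s})$. Since $10>6$, some unit $\xi\in\cF_b$ is orthogonal to the range of $B_{4,9-s}$. Apply $\Pi_{k,s}$ in mode $k$ and $\Pi(U_{l,l})$ in the other two modes $l\le3$. This annihilates $\widehat T_\xi$. As $I-P_a$ fixes $T_\xi$ in every mode, \eqref{eq:replace} and \eqref{eq:type} give $\fn{T_\xi\times_k\Pi_{k,s}}^2\le CN^2\delta$.

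By \eqref{eq:probe}, $\pi_b(\Pi_{k,s})\le CN^2\delta$. By \eqref{eq:type}, $\pi_a(\Pi_{k,s})\le C\delta$. Since $\tr\Pi_{k,s}\ge r$, we obtain
\begin{equation}\label{eq:Pc}
\fn{\Pi_{k,s}-P_c}^2/r=1-\tr\Pi_{k,s}/r+2\pi_a(\Pi_{k,s})+2\pi_b(\Pi_{k,s})\le CN^2\delta.
\end{equation}

\emph{Step 4: two scalings of the core.} The triple $(\Pi_{1,4},\Pi_{2,5},I)$ annihilates every term of $\widehat T$ except term $3$. By \eqref{eq:replace} and \eqref{eq:Pc}, it maps $\widehat T$ to within $CN^2\sqrt\delta=CN^{-4}$ of
\[
T\times(P_c,P_c,I)=\bigl(Z\times(J_c,J_c,J_a)\bigr)\circ f_0 .
\]
Applying $(J_c^T,J_c^T,J_a^T)$ gives $r\times r$ contractions $A_k$ with $\fn{G\times(A_1,A_2,A_3,B_{4,3})-Z\circ f_0}\le CN^{-4}$. Applying $B_{4,3}^T$ in mode $4$ gives the first inequality in \eqref{eq:expose}, with $y=B_{4,3}^Tf_0$ and $\|y\|\le1$. Since $B_{4,3}$ is an isometry, both $\fn{Z}$ and $\fn{Z}\|y\|$ are within $CN^{-4}$ of $\fn{G\times(A_1,A_2,A_3)}$. As $\fn{Z}\ge1$, it follows that $\|y\|\ge\frac12$.

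Likewise, $(\Pi(U_{1,1}),\Pi(U_{2,2}),\Pi_{3,5})$ annihilates every term except term $4$. It maps $\widehat T$ to within $CN^{-4}$ of
\[
T\times(I-P_a,I-P_a,P_c)=\bigl(Z'\times(J_b,J_b,J_c)\bigr)\circ f_0 .
\]
Term $4$ has the same core as term $3$, so the second inequality follows in the same way.
\end{proof}

The proof of Lemma~\ref{lem:scale} uses a quantitative form of the familiar semistability of the diagonal tensor.

\begin{lemma}\label{lem:unit}
There is an absolute constant $c_0>0$ with the following property. For $k\in[3]$, let $v_{k,1},v_{k,2},v_{k,3}$ be an orthonormal basis of $\R^3$, and let $t_{k,1},t_{k,2},t_{k,3}$ be real numbers with mean $\bar t_k$. Then some $\alpha\in[3]^3$ satisfies
\[
\sum_kt_{k,\alpha_k}\le\sum_k\bar t_k\qquad\text{and}\qquad\ip{u}{v_{1,\alpha_1}\circ v_{2,\alpha_2}\circ v_{3,\alpha_3}}^2\ge c_0 .
\]
\end{lemma}

\begin{proof}
The squared inner products form a probability distribution $\mu$ on $[3]^3$. Its marginals are uniform, because each unfolding of $u$ has Gram matrix $I_3/3$. So every function of the form $w(\alpha)=\sum_k(t_{k,\alpha_k}-\bar t_k)$ has mean zero under $\mu$.

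Only finitely many sets arise as $\{w>0\}$. For each of them, fix one function $w^*$ of this form that is at least $1$ on the set. Let $C$ bound all the $|w^*|$. Then $0=\mathbb E_\mu w^*\ge1-(C+1)\mu(w\le0)$, so we can take $c_0=1/(27(C+1))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
After an arbitrarily small perturbation we may assume that the contractions $A_k,A_k'$ are invertible. Put $\widehat Z=G\times(A_1,A_2,A_3)$ and $\widehat Z'=G\times(A_1',A_2',A_3')$. Take singular value decompositions
\[
A_k(A_k')^{-1}=\sum_{j\in[r]}e^{\ell_k(j)}\phi_{k,j}(\phi_{k,j}')^T .
\]
For $\kappa\in[r]^3$, let $z_\kappa\in\R^6$ be the coefficient of $\widehat Z$ in the bases $\phi$, and let $z_\kappa'$ be that of $\widehat Z'$ in the bases $\phi'$. Then $z_\kappa=e^{\ell(\kappa)}z_\kappa'$, where $\ell(\kappa)=\sum_k\ell_k(\kappa_k)$.

\emph{Step 1: the two tensors occupy different scales.} The matrices $X_k=\sum_j\phi_{k,j}'\phi_{k,j}^T$ are orthogonal. By \eqref{eq:P3}, \eqref{eq:expose} and $\fn{Z},\fn{Z'}\le C\sqrt N$,
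\[
\sum_\kappa e^{-\ell(\kappa)}\|z_\kappa\|^2=\sum_\kappa e^{\ell(\kappa)}\|z_\kappa'\|^2=\ip{\widehat Z'}{\widehat Z\times X}\le CN^{-7/2}.
\]
Let $E_k(t)$ project onto the span of the $\phi_{k,j}$ with $\ell_k(j)\le t$. Let $E_k'(t)$ project onto the span of the $\phi_{k,j}'$ with $\ell_k(j)\ge t$. Using \eqref{eq:expose} again, together with $\|y\|,\|y'\|\ge\frac12$, we get
\begin{align}
\fn{Z\times(E_1(t_1),E_2(t_2),E_3(t_3))}^2&\le CN^{-7/2}&&\text{if }t_1+t_2+t_3\le1,\label{eq:low}\\
\fn{Z'\times(E_1'(t_1),E_2'(t_2),E_3'(t_3))}^2&\le CN^{-7/2}&&\text{if }t_1+t_2+t_3\ge-1.\label{eq:high}
\end{align}

\emph{Step 2: assigning a scale to each index.} Let $\beta=1/(7N)$. For $i\in\cI$ and $\alpha\in[3]$, define
\begin{align*}
t_k(i,\alpha)&=\min\{t:E_k(t)[i]\text{ has at least $\alpha$ eigenvalues}\ge\beta\},\\
t_k'(i,\alpha)&=\max\{t:E_k'(t)[i]\text{ has at least $\alpha$ eigenvalues}\ge\beta\}.
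\end{align*}
These exist, since both families of matrices are monotone step functions that run between $0$ and $I_3$. Let $h_k(i)$ and $h_k'(i)$ be their means over $\alpha$. We verify the hypotheses of Lemma~\ref{lem:weights}(b).

Fix $\omega\in\Omega^+$ and write $t_{k,\alpha}=t_k(\omega_k,\alpha)$. The eigenvectors of $E_k(t_{k,\alpha})[\omega_k]$ with eigenvalue at least $\beta$ span at least $\alpha$ dimensions. So for $\alpha=1,2,3$ in turn we can choose orthonormal vectors $v_{k,\alpha}$ with
\[
E_k(t_{k,\alpha})[\omega_k]\succeq\beta\,v_{k,\alpha}v_{k,\alpha}^T .
\]
Suppose that $h(\omega)\le1$, and take the triple $\alpha$ given by Lemma~\ref{lem:unit}. The thresholds $t_{k,\alpha_k}$ sum to at most $1$. For projectors, every summand in \eqref{eq:P2} is nonnegative. Keeping only the summand $\omega$ shows that the left side of \eqref{eq:low} is at least $c_0\beta^3-\delta\ge cN^{-3}$, which is a contradiction. Hence $h(\omega)>1$ on $\Omega^+$. The same argument, with \eqref{eq:high} and with Lemma~\ref{lem:unit} applied to the numbers $-t_k'(\omega_k,\alpha)$, gives $h'(\omega)<-1$ on $\Omega^-$.

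\emph{Step 3: comparing the two assignments.} Fix $k$ and a number $t$ that is not one of the $\ell_k(j)$. Let $\nu(t)$ count the pairs $(i,\alpha)$ with $t_k(i,\alpha)>t$, and let $\nu'(t)$ count those with $t_k'(i,\alpha)>t$. Then $\nu(t)$ is the number of eigenvalues below $\beta$ among the matrices $E_k(t)[i]$, and $\nu'(t)$ is the number of eigenvalues at least $\beta$ among the $E_k'(t)[i]$. The projectors $I-E_k(t)$ and $E_k'(t)$ have the same rank. Therefore
\[
(1-\beta)\nu(t)\le\sum_i\tr\bigl(I_3-E_k(t)[i]\bigr)=\sum_i\tr E_k'(t)[i]\le\nu'(t)+3N\beta .
\]
It follows that $\nu(t)\le\nu'(t)+6N\beta<\nu'(t)+1$. Both counts are integers, so $\nu(t)\le\nu'(t)$. Each family has $3N$ members, so integrating $\nu'-\nu$ over $t$ gives $\sum_{i,\alpha}t_k(i,\alpha)\le\sum_{i,\alpha}t_k'(i,\alpha)$. Thus $\Sigma(h)\le\Sigma(h')$, with no error term.

\emph{Step 4: the norm of the core.} Put $\Lambda=q2^{q-1}$. By Lemma~\ref{lem:weights}(b), some $t_k(i,\alpha)$ is at most $-\Lambda$. For $E=E_k(-\Lambda)$ this gives $\tr E[i]\ge\beta$. The index $i$ occurs in position $k$ of some triple of $\Omega^+$, so \eqref{eq:P2} gives $\fn{Z\times_kE}^2\ge\beta/3-\delta$. By \eqref{eq:expose}, $\fn{\widehat Z\times_kE}\ge cN^{-1/2}$. On the other hand,
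\[
\|EA_k\|\le\|EA_k(A_k')^{-1}\|\,\|A_k'\|\le e^{-\Lambda},
\]
so $\fn{\widehat Z\times_kE}\le e^{-\Lambda}\fn{G}$. The lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:two} and~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The notation here is independent of that used for Theorem~\ref{thm:main}. Let $J_0,J_1$ include the two halves of $\R^{2r}$, and let $H=\sum_{i<r}e_ie_{i+1}^T$. Let $T$ have the $r^2+2$ mode-$3$ slices
\[
M_1=J_1J_0^T+J_0J_1^T,\qquad M_2=J_1HJ_0^T,\qquad M_{ij}=J_0e_ie_j^TJ_0^T\quad(i,j\in[r]).
\]
To see that $T$ is a limit of tensors in $\cP$, put $D=\diag(\gamma^{-1},\dots,\gamma^{-r})$. In modes $1$ and $2$, give the two terms the factors $J_0(I-D^2)^{1/2}\pm J_1D$. In mode $3$, give them $I$ and $\diag(-1,-1,1,\dots,1)$. Let the core have slices $\frac12D^{-1}$, $\frac12D^{-1}H$ and $\frac12e_ie_j^T$. Since $D^{-1}HD=H/\gamma$, the sum converges to $T$ as $\gamma\to\infty$.

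Let $\theta=1/(36r)$, and let $\widehat T$ be a two-term BTD with $\fn{\widehat T-T}\le\theta^2$. Project it onto the dimensions of $T$; this increases neither the error nor the ranks or norms of the terms. Choose $r$-dimensional subspaces containing the mode-$1$ and mode-$2$ ranges of term $s$, and let $P_s,P_s'$ project onto their complements. For $s\ne s'$, every slice $\widehat M$ of $\widehat T$ satisfies $P_s\widehat MP_{s'}'=0$.

The slices $M_{ij}$ give $\fn{P_sJ_0}\fn{P_{s'}'J_0}\le\theta^2$. So one of $P_s,P_{s'}'$ is within $\theta$ of $J_1J_1^T$ in operator norm. The bound $\|P_sM_1P_{s'}'\|\le\theta^2$ then puts the other within $2\theta$. Hence all four projectors are within $2\theta$ of $J_1J_1^T$.

Let the first term have norm $R$. Write its first two slices as $UF_1V^T$ and $UF_2V^T$, where $U,V$ are orthonormal bases of the chosen subspaces. Put $A=J_1^TP_2U$ and $A'=J_0^TU$. For $j=1,2$, set
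\[
L_j=J_1^TP_2\widehat M_jJ_0=AF_j(V^TJ_0),\qquad L_j'=J_0^T\widehat M_jP_2'J_1=A'F_j(V^TP_2'J_1).
\]
The matrices $L_1,L_2,L_1',L_2'$ are within $3\theta$ of $I,H,I,0$, respectively. In particular, all the factors of $L_1$ and $L_1'$ are invertible, and $\|A^{-1}\|\le2R$. Also $\|(A')^{-1}\|\le2$, because $\|P_1J_0\|\le2\theta$.

The matrices $Y=L_2L_1^{-1}$ and $Y'=L_2'(L_1')^{-1}$ satisfy
\[
\|Y-H\|\le\frac1{3r},\qquad\|Y'\|\le\frac1{6r},\qquad A^{-1}YA=F_2F_1^{-1}=(A')^{-1}Y'A'.
\]
Since $\|H\|=\|H^{r-1}\|=1$,
\[
\tfrac12\le2-\bigl(1+\tfrac1{3r}\bigr)^{r-1}\le\|Y^{r-1}\|\le4R(6r)^{1-r}.
\]
Thus $R\ge(6r)^{r-1}/8$.

Choose $T'\in\cP$ within $\theta^2/2$ of $T$, and put $B=T'/\fn{T'}$. For large $r$ we have $\fn{T'}\le2r$ and $2r\cdot r^{-4}\le\theta^2/2$. Therefore $\rbtd(B,r^{-4})\ge(6r)^{r-1}/(16r)\ge r^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the following bound~\cite{GV,BR}. Suppose that an integer polynomial in $v$ variables has degree at most $D\ge2$ and coefficients of bit length at most $\tau$. If it has a real zero, then it has one of norm at most $2^{\tau D^{O(v)}}$.

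Choose a power of two $\epsilon'\in(\epsilon/4,\epsilon/2]$. Round $B$ to a dyadic tensor $B'$ with $\fn{B'-B}\le\epsilon'$. Since $\log\prod_km_k\le p$, this takes $O(p+\log(2/\epsilon))$ bits per entry. Let $\Phi$ be the sum \eqref{eq:lsr} with a common core, viewed as a polynomial in the core and the factors. With one extra variable $z$, the polynomial
\[
\bigl(\fn{\Phi-B'}^2+z^2-(\epsilon')^2\bigr)^2+\sum_{k,s}\fn{B_{k,s}^TB_{k,s}-I}^2
\]
has a real zero, because $B\in\cP$. It has $p+1$ variables and degree $4(K+1)$. After clearing denominators, its coefficients have bit length $O(p+\log(2/\epsilon))$. Every zero gives an LSR tensor within $\epsilon$ of $B$, so the cited bound proves the first claim.

If $S=1$, then $\fn{G}=\fn{B}$. If $K=2$, put $r=\min(r_1,r_2)$, so that $B$ has matrix rank at most $Sr$. Split its singular value decomposition, padded with zeros, into $r$ groups $U_j\Sigma_jV_j^T$ of size $S$. By the Schur--Horn theorem, $\R^S$ has an orthonormal basis $o_{j,1},\dots,o_{j,S}$ with $o_{j,s}^T\Sigma_jo_{j,s}=g_j$, where $g_j=\tr\Sigma_j/S$. Then
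\[
B=\sum_{s\in[S]}\sum_{j\in[r]}\bigl(U_j\Sigma_j^{1/2}o_{j,s}\bigr)\bigl(V_j\Sigma_j^{1/2}o_{j,s}\bigr)^T .
\]
For each $s$, the left vectors are orthogonal with squared norms $g_j$, and so are the right vectors. Hence every inner sum has singular values $g_1,\dots,g_r$. This is an LSR factorisation whose core has squared norm $\sum_jg_j^2\le1/S$.
\end{proof}

\end{document}
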